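# The Malmberg–Ciesielski Labeling Algorithm in Quasi-Linear Time on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Malmberg–Ciesielski algorithm optimizes binary labelings with arbitrary, possibly non-submodular, unary and pairwise terms. It solves one 2-satisfiability problem per constraint, and therefore takes quadratic time on an image. We show that on every planar graph with $n$ vertices, including 4-connected images, it can be executed deterministically in $O(n\log^3 n)$ time. Within the same bound we obtain a labeling that is max-ordering optimal and Pareto optimal, and that is lexicographic max-ordering optimal whenever no two terms share a value. The main ingredient is a data structure for incremental 2-satisfiability on a fixed planar graph. We also examine all translation-invariant pixel neighborhoods that are not contained in a line. For each, either all pixel graphs are planar, or a quasi-linear algorithm for lexicographic max-ordering on arbitrary pixel sets would solve the orthogonal vectors problem for $r$ vectors of dimension $r$ in $r^2\log^{O(1)}r$ time, which is not known to be possible.

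**Keywords** Lexicographic max-ordering · Binary labeling · Incremental 2-satisfiability · Planar graphs

## 1 Introduction

In image analysis, greedy methods such as watershed cuts [2] and the mutex watershed [3] are attractive because they combine optimality guarantees with speed. A recent paper [1] gives a common explanation of the guarantees. These methods sort constraints by cost and keep each constraint that leaves the problem satisfiable. When the costs are unique, the result is optimal in the sense of lexicographic max-ordering (Lex-MO). How quickly the satisfiability tests can be performed is left to each application.

This question is pressing for the algorithm of Malmberg and Ciesielski [4], which handles arbitrary unary and pairwise terms on binary labels. Each test is a 2-satisfiability (2-SAT) problem, and the total time is quadratic in the image size. They also give a quasi-linear algorithm, but it requires a condition analogous to submodularity. Binary search quickly finds the first rejected constraint, and hence minimizes the largest term, but a full run rejects a linear number of constraints. Malmberg and Falcão [5] reuse work between consecutive tests. We know of no earlier subquadratic worst-case bound, even for the 4-connected grid.

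Here, we show that on a planar graph all the tests together take $O(n\log^3 n)$ time, without any assumption on the terms.

The closest earlier result is due to Italiano, Karczmarz, Łącki and Sankowski [7]. As edges of a planar digraph are switched on, they maintain reachability between adjacent vertices in $O(n\log^2 n\log\log n)$ total time. We adopt their architecture: a recursive decomposition, a table for each piece and for its complement, and a division of each table into blocks. Their analysis, like that of Subramanian [8], uses the fact that two crossing paths can exchange endpoints. This fails for 2-SAT. A chain of implications through $x$ can cross a chain through $\neg x$ without joining it, and the implication digraph need not be planar.

The new observation is that such a crossing occurs only when the two chains start from literals that cannot both be true. We arrange the computation so that it compares two literals only after establishing that they are compatible. Planarity then applies to every comparison that is actually made.

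Sections 2 and 3 give the background, and Section 4 proves the main result. Section 5 applies it to labeling. Section 6 gives evidence that it does not extend to any non-planar pixel neighborhood of dimension at least two, together with a subquadratic algorithm for those neighborhoods on square and cubic domains with distinct costs.

## 2 Binary Labeling and the Greedy Pattern

Let $G=(V,E)$ be a simple graph with $n$ vertices. A *labeling* is a map $V\to\{0,1\}$. Every vertex has a real-valued *unary term*, depending on its label. Every edge has a real-valued *pairwise term*, depending on the labels of its ends. Pairwise terms need not be symmetric or submodular. We work on a RAM with $O(\log n)$-bit words, and compare costs in constant time.

### 2.1 Optimality

We use three standard notions [1, 6]. A labeling is

- *max-ordering optimal* if it minimizes the largest term;
- *Pareto optimal* if no labeling decreases one term without increasing another;
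- *Lex-MO optimal* if its term values, sorted in non-increasing order, form a lexicographically smallest vector.

The terms have *unique values* if no two different terms can attain the same value. They have *distinct costs* if, in addition, each term takes different values on different label configurations.

### 2.2 The Greedy Pattern

A *local constraint* is a condition on the label of one vertex, or on the labels of the two ends of an edge. For each term $\phi$ and each value $\theta$ that it attains, consider the local constraint "$\phi\ne\theta$", with cost $\theta$.

```
Algorithm 1: The greedy pattern of [1], for binary labeling
  F ← the empty formula
  foreach constraint C, in non-increasing order of cost do
      if F ∧ C is satisfiable then F ← F ∧ C
  return a labeling that satisfies F
```

By Theorems 4.1–4.3 of [1], the output is max-ordering optimal and Pareto optimal, and it is Lex-MO optimal if the terms have unique values. The Malmberg–Ciesielski algorithm is the same loop with one constraint per label configuration, rather than one per value. The two coincide for distinct costs.

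Both need two operations on a local constraint $C$:

- **Test**$(C)$ decides whether $F\wedge C$ is satisfiable.
- **Insert**$(C)$ replaces $F$ by $F\wedge C$, provided that this is satisfiable.

## 3 Preliminaries: Implications and Regions

### 3.1 Implications

We regard vertices as Boolean variables. A *clause* is a disjunction $p\vee q$ of literals that are equal or lie on the two ends of an edge. A local constraint is a conjunction of at most four clauses. Each clause is assigned to an edge containing its variables.

The clause $p\vee q$ gives the arcs $\neg p\to q$ and $\neg q\to p$ of the *implication digraph*. We write $a\leadsto b$ if this digraph has a path, possibly of length zero, from $a$ to $b$. Note that $a\leadsto b$ if and only if $\neg b\leadsto\neg a$. The following fact is classical [9, 10].

**Lemma 1** *Let $F$ be a satisfiable conjunction of clauses, and let $Z$ be a set of literals. Some solution of $F$ makes all of $Z$ true if and only if there are no $a,b\in Z$, possibly equal, with $a\leadsto\neg b$. In particular,*

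$$F\models(a\to b)\iff a\leadsto b,\ \text{ or }\ a\leadsto\neg a,\ \text{ or }\ \neg b\leadsto b. \tag{1}$$

*Proof* Necessity is clear. Conversely, let $Z^*$ consist of the literals reachable from $Z$. If $a\leadsto z$ and $b\leadsto\neg z$, then $a\leadsto\neg b$. Thus $Z^*$ contains no complementary pair. Overwrite any solution of $F$ so that $Z^*$ becomes true. If this makes a literal $p$ of a clause $p\vee q$ false, then $\neg p\in Z^*$ and so $q\in Z^*$. All clauses therefore remain satisfied. For (1), take $Z=\{a,\neg b\}$. ∎

A literal is *alive* if it is true in some solution, and *dead* otherwise. It is *forced* if its negation is dead. A vertex is *free* if both of its literals are alive. Two literals are *compatible* if some solution makes both true.

### 3.2 Regions

Let a graph be drawn on the sphere without crossings. A *region* is a compact subsurface whose boundary consists of disjoint simple closed curves that meet the drawing only in vertices. We allow the whole sphere and the empty set. The vertices on the boundary of a region $Q$ are its *terminals*, denoted $\partial Q$. The closure $\overline Q$ of the complement of $Q$ is a region with the same boundary.

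We say that $Q$ *splits* into regions $Q_1,Q_2$ if it is their union and their interiors are disjoint. Then each edge of $Q$ lies in exactly one part, every common vertex of the parts is a terminal of both, and $\partial Q\subseteq\partial Q_1\cup\partial Q_2$.

The next lemma is a variant of known decompositions [7, 12]. It uses Miller's theorem [11]: in a simple plane triangulation with $m$ vertices and nonnegative vertex weights, one can find in linear time a simple cycle with $O(\sqrt m)$ vertices that has at most $2/3$ of the weight strictly on each side.

**Lemma 2** *Let $G$ be a connected planar graph with $n\ge2$ vertices. In $O(n\log n)$ time one can construct a plane graph $G'$ with $O(n)$ edges, a set of edges of $G'$, called wires, whose contraction gives $G$, and a binary tree of regions of $G'$ such that:*

1. *The root is the whole sphere, and each inner node splits into its children.*
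2. *Each leaf contains $O(1)$ vertices and edges.*
3. *Each region has $O(\log n)$ boundary curves, and the cyclic order of the terminals on each curve is known.*
4. *$\sum_P(1+|\partial P|^2)=O(n\log n)$, where $P$ ranges over the tree.*

*Proof* Every region $P$ that we create is the sphere minus open discs, called holes, with disjoint closures. Each terminal has exactly one edge in $P$, its *terminal edge*, and the other end of this edge is not a terminal. Shrinking each closed hole to a point, called a hub, gives a connected plane multigraph $H_P$.

Let $m=m(P)$ be the number of edges of $P$ when it is created. If $m$ is below a sufficiently large constant, $P$ is a leaf. Otherwise, subdivide every edge of $H_P$ by a midpoint and triangulate. At even depths, give all midpoints weight one. At odd depths, give weight one only to the midpoints of terminal edges. All other weights are zero.

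Apply Miller's theorem, and perturb the cycle to a simple closed curve $\gamma$ that meets $H_P$ only at the vertices of the cycle. Discard the triangulation edges and the midpoints not on $\gamma$. At each remaining midpoint, one half of the edge becomes a new wire and the other takes over the role of the edge. Replace each non-hub vertex $v$ on $\gamma$ by a path $v_1tv_2$ of two wires. Here $t$ lies on $\gamma$, while $v_i$ lies on side $i$ and inherits the edges of $v$ on that side. Restore the holes, letting $\gamma$ meet their boundaries away from terminals.

The two sides are the children $P_1,P_2$. In each child, the holes met by $\gamma$ merge with the opposite side into one new hole, so the number of holes grows by at most one. The properties above are preserved. In particular, $H_{P_i}$ is connected because it is obtained by shrinking part of a connected graph to a point.

We have $m(P_1)+m(P_2)\le m+O(\sqrt m)$, and at even depths $m(P_i)\le 2m/3+O(\sqrt m)$. Any two consecutive splits therefore multiply $m$ by at most $3/4$, and the depth is $O(\log n)$. The product of the growth factors $1+O(m^{-1/2})$ along any branch is bounded, so $G'$ has $O(n)$ edges. Consequently, $\sum m(P)=O(n)$ at each depth. This gives the running time and properties 1–3.

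Let $\kappa_j$ be the Euclidean norm of the vector of terminal counts at depth $j$. A split distributes the $k$ old terminals between the children and creates $O(\sqrt m)$ new ones. Hence $\kappa_{j+1}\le\kappa_j+O(\sqrt n)$. At odd depths, apart from $O(\sqrt m)$ exceptions, each child inherits at most $2k/3$ terminals. The squares of these inherited counts sum to at most $2k^2/3$. Thus

$$\kappa_{j+2}\le\sqrt{2/3}\,\kappa_j+O(\sqrt n).$$

Since $\kappa_0=0$, we get $\kappa_j^2=O(n)$. Each depth has $O(n)$ nodes, and property 4 follows. ∎

## 4 Proposed Data Structure

Let $F$ be the current satisfiable formula, and let $F_Q$ consist of the clauses assigned to edges in a region $Q$. The *table* of $Q$ is

$$T_Q=\{(a,b): a,b\text{ are literals on }\partial Q\text{ and }F_Q\models(a\to b)\}.$$

By Lemma 1, a labeling of $\partial Q$ extends to a solution of $F_Q$ exactly when it satisfies the implications in $T_Q$. Tables only grow when clauses are inserted. Our aim is to maintain the table of a region from those of its two parts, in total time nearly proportional to the sizes of these tables.

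All regions below are nodes of the tree of Lemma 2, or their complements.

### 4.1 Compatible Literals

We partition the ordered pairs of distinct terminals of $Q$ into products $A\times B$, called *blocks*. In every block, $A$ and $B$ are the terminals on two disjoint boundary arcs.

First, cover the terminals of each boundary curve by one arc. Each ordered pair of different arcs gives a block. Then split each arc into two disjoint subarcs with half of its terminals each, form the two blocks between them, and recurse on the subarcs. Each terminal takes part in $O(\log n)$ blocks. We order $A$ and $B$ along their arcs, and also view these orders as cyclic.

In this subsection and the next, all logical notions refer to $F_Q$. For a literal $c$, let $U(c)$ be the set of vertices that carry a literal reachable from $c$. This set is connected in $Q$.

**Lemma 3** *Let $A\times B$ be a block of $Q$.*

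*(a) If $c,c'$ are compatible, then $B\cap(U(c)\setminus U(c'))$ is contained in a cyclic interval of $B$ that is disjoint from $U(c')$.*

*(b) Let $c_1,c_2,c_3,c_4$ be pairwise compatible literals on distinct terminals of $A$, in this cyclic order. If both $U(c_2)$ and $U(c_4)$ meet $B$, then*

$$U(c_1)\cap U(c_3)\subseteq U(c_2)\cup U(c_4).$$

*Proof* Compatible literals $c,c'$ reach the same literal at every vertex of $U(c)\cap U(c')$. If an implication path from $c$ visits a vertex of $U(c')$, the rest of the path is therefore reachable from $c'$. Hence:

(†) An implication path from $c$ that ends at a vertex outside $U(c')$ avoids $U(c')$ entirely.

Just outside $Q$, add a vertex $p_A$ adjacent to all of $A$ and a vertex $p_B$ adjacent to all of $B$. Since the arcs are disjoint, we obtain a plane graph. By the Jordan curve theorem, if $v_1,\dots,v_4$ are neighbors of a vertex $p$ in this cyclic order, then any $v_1$–$v_3$ path and any $v_2$–$v_4$ path that avoid $p$ share a vertex.

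For (a), (†) shows that $U(c)\setminus U(c')$ is empty or connected. It is disjoint from the connected set $U(c')$, so the two sets cannot alternate around $p_B$. This is the claim.

For (b), suppose that $x\in U(c_1)\cap U(c_3)$ lies outside $U(c_2)\cup U(c_4)$. By (†), the terminals of $c_1$ and $c_3$ are both connected to $x$ by paths avoiding $U(c_2)\cup U(c_4)$. The terminals of $c_2$ and $c_4$ are connected within $U(c_2)\cup U(c_4)\cup\{p_B\}$. This contradicts the cyclic order around $p_A$. ∎

### 4.2 Storing a Table

Fix a block $\beta=A\times B$. For an alive literal $c$ on $A$, its *row* $W_\beta(c)$ is the set of literals $t$ on free vertices of $B$ with $(c,t)\in T_Q$. By (1), these are exactly the literals on free vertices of $B$ that are reachable from $c$. A literal enters a row at most once, and leaves it only when its vertex ceases to be free. Rows of dead literals are neither updated nor used.

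We call $c$ *active* for $\beta$ once its row has been nonempty. From then on $U(c)$ meets $B$, even if the row becomes empty again.

Store each row in a balanced binary tree whose leaves are the vertices of $B$ in order, using the same shape for all rows. Give each tree node an integer name, so that two rows have the same name at a node exactly when they agree on its interval. Empty restrictions have name zero. As in [13], the name of an inner node is found by looking up the pair of names of its children in a balanced search tree, and a new name is created if necessary. Changing one entry of a row takes $O(\log^2 n)$ time.

**Lemma 4** *If $c$ is compatible with both $c^-$ and $c^+$, then*

$$W_\beta(c)\setminus\bigl(W_\beta(c^-)\cup W_\beta(c^+)\bigr)$$

*can be listed in $O((1+h)\log n)$ time, where $h$ is its size. The same bound holds for listing $W_\beta(c)$ itself.*

*Proof* Descend from the root. Skip every node where $W_\beta(c)$ is empty or has the same name as one of the other two rows. Each row has at most one literal per vertex, so the unskipped leaves give the required set.

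For $c'\in\{c^-,c^+\}$, apply Lemma 3(a) to $(c,c')$ and to $(c',c)$. We obtain two cyclic intervals: $W_\beta(c')$ is empty on the first, $W_\beta(c)$ is empty on the second, and the two rows agree outside both. The endpoints of all four cyclic intervals cut $B$ into at most nine intervals.

Only $O(\log n)$ tree nodes are not contained in one of these nine. At any other unskipped node, $W_\beta(c)$ is nonempty and the other two rows are empty. Such a node lies on the path from the root to a reported leaf. This proves the first bound. The second is immediate. ∎

### 4.3 Merging Two Tables

Let $Q$ split into $Q_1,Q_2$. Put $k=|\partial Q_1\cup\partial Q_2|$, and let $\Lambda$ be the set of the $2k$ literals on these terminals. We maintain

$$M=\{(s,t)\in\Lambda^2:F_Q\models(s\to t)\},$$

whose restriction to $\partial Q$ is $T_Q$. Between insertions, we store:

- private copies of the rows of $T_{Q_1}$ and $T_{Q_2}$;
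- a mark on each $s\in\Lambda$ that is dead in $F_Q$;
- for each unmarked $s$, the set $R(s)=\{t:(s,t)\in M\}$, as a bit array;
- for each unmarked $s$ and each block $\beta$ of either part, the set $L(s,\beta)$ of literals in $R(s)$ that are active for $\beta$, in a search tree ordered along the first arc of $\beta$.

Initially there are no clauses, $R(s)=\{s\}$, and no literal is active.

Suppose that one clause is inserted, say in $Q_1$, and let $\Delta$ be the set of new pairs in $T_{Q_1}$. Algorithm 2 performs the update. We use *old* to refer to the formula before this insertion. The rows remain old until the last two steps.

```
Algorithm 2: Updating a merge after the insertion of one clause

  procedure Add(s, t)
      if s is marked or t ∈ R(s) then return
      if ¬t ∈ R(s) then mark s and enqueue s
      else insert t into R(s) and enqueue (s, t)

  foreach (s, t) ∈ Δ do Add(s, t)
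  while the queue is not empty do
      remove an item from the queue
      if the item is a literal s then
          foreach a ∈ Λ do Add(a, ¬s)
      else, the item being a pair (s, c),
          Add(¬c, ¬s)
          foreach block β for which c is active do
              if s is unmarked then
                  c⁻, c⁺ ← the cyclic neighbors of c in L(s, β)
                  D ← W_β(c) \ (W_β(c⁻) ∪ W_β(c⁺))
                  foreach t ∈ D do Add(s, t)
                  insert c into L(s, β)
  update the rows of Q₁ according to Δ
  foreach c and β such that c has just become active for β do
      insert c into L(s, β) for every unmarked s with c ∈ R(s)
```

If $L(s,\beta)$ has one element, then $c^-=c^+$. If it is empty, we take $D=W_\beta(c)$.

### 4.4 Correctness and Running Time

We first establish that the rows being compared belong to compatible literals. Call $c\in R(s)$ *finished* if it was in $R(s)$ at the start of the update, or if the item $(s,c)$ has been completely handled.

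**Lemma 5** *Let $s$ be unmarked at some moment during the while loop.*

*(a) If $c\in R(s)$ is finished and $(c,t)$ belongs to the old table of $Q_1$ or $Q_2$, then $t\in R(s)$.*

*(b) When $D$ is computed for $(s,c)$ and a block $\beta$ of $Q_i$, the literals of $L(s,\beta)\cup\{c\}$ lie on distinct terminals and are pairwise compatible in the old formula $F_{Q_i}$.*

*Proof* The set $R(s)$ never contains a complementary pair. From the start of the update, it contains every terminal literal that is forced in the old $F_{Q_i}$. Thus its literals on $\partial Q_i$ are alive in that formula, and their rows are defined.

Every $c\in L(s,\beta)$ satisfies $W_\beta(c)\subseteq R(s)$. This holds at the start because $M$ is transitive. It holds when $c$ is inserted, since the rows of $c^-$ and $c^+$ are already contained in $R(s)$, and $D$ has just been added.

For (a), transitivity covers the case where $c$ was in $R(s)$ at the start. Otherwise, let $(c,t)$ belong to the old table of $Q_i$. The claim is clear if $t=c$, or if $t$ is forced in the old $F_{Q_i}$. Since $c$ is alive, in the remaining case $t$ lies on a different, free terminal. Then $t\in W_\beta(c)$ for some block $\beta$. The literal $c$ is active for $\beta$ and has been inserted into $L(s,\beta)$, so $t\in R(s)$.

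For (b), all members of $L(s,\beta)$ are finished. Suppose that one of them, $c'$, is incompatible with a literal $t\in R(s)$ on $\partial Q_i$. Then $(c',\neg t)$ belongs to the old table, and (a) gives $\neg t\in R(s)$, which is impossible. The terminals are distinct because $R(s)$ has no complementary pair. ∎

Next, we show that propagation through the old rows finds all the new implications.

**Theorem 4.1** *Algorithm 2 correctly updates the stored data.*

*Proof* At the end of the while loop, define

$$\rho=\{(s,t)\in\Lambda^2: s\text{ is marked or }t\in R(s)\}.$$

Every call to Add records an implication of the new formula, and only dead literals are marked. Thus $\rho$ is contained in the new $M$. It has the following properties.

1. It contains the old $M$ and $\Delta$.
2. If $(s,t)\in\rho$, then $(\neg t,\neg s)\in\rho$. This holds for old pairs, and the two kinds of queue item enforce it for new pairs.
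3. It is closed under composition with a pair of an old table of $Q_1$ or $Q_2$, on either side. On the right, this is Lemma 5(a). On the left, it follows by contraposition, using property 2.
4. If $(s,z),(s,\neg z)\in\rho$, then $s$ is marked.

We claim that $(s,t)\in\rho$ whenever $s,t\in\Lambda$ and $s\leadsto t$ in the new formula $F_Q$. Cut a walk from $s$ to $t$ at every literal of $\Lambda$. Each segment lies in one part and joins terminals of that part. Its endpoints form a pair of an old table or a pair of $\Delta$, and the latter requires a new arc. If at most one segment contains a new arc, the claim follows from properties 1 and 3.

Now take a simple path from $s$ to $t$, and let $p\vee q$ be the new clause. The only remaining case is that its two arcs occur in different segments. After possibly exchanging $p$ and $q$, the path has the form

$$s\leadsto\neg p\to q\leadsto z\leadsto\neg q\to p\leadsto t,$$

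where $z\in\Lambda$ and the subpaths written $\leadsto$ are old. From $z\leadsto\neg q$ we obtain an old path $q\leadsto\neg z$. Hence $s$ reaches each of $z$ and $\neg z$ by a walk with only one new arc. By the previous case and property 4, $s$ is marked. This proves the claim.

Finally, let $(s,t)$ belong to the new $M$, and apply (1). If $s\leadsto t$, use the claim. If $s\leadsto\neg s$, then $s$ is marked, by the claim and property 4. If $\neg t\leadsto t$, then $\neg t$ is marked, and property 2 gives $(s,t)\in\rho$. Thus $\rho=M$, and the marked literals are exactly the dead ones.

The while loop updates the sets $L(s,\beta)$ for the previously active literals. The last two steps update the rows and account for the newly active literals. ∎

In particular, if $\Delta$ is empty, then nothing changes and the algorithm need not be called.

**Theorem 4.2** *Over any sequence of insertions that keeps $F$ satisfiable, the initialization of a merge and all calls to Algorithm 2 with $\Delta\ne\emptyset$ take $O(1+k^2\log^2 n)$ time in total. This includes reporting the new pairs of $T_Q$.*

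*Proof* The main point is that, for fixed $s$ and $\beta$, a literal occurs in $D$ at most once over the entire sequence.

Suppose that a literal $t$, on a vertex $x$, was reported when $(s,c')$ was handled, and is later reported for $(s,c)$. At the later moment, $x$ is free and $c'\in L(s,\beta)$. Since arcs are never deleted, $x\in U(c)\cap U(c')$. We claim that

$$x\in U(c^-)\cup U(c^+).$$

This is immediate if $c'$ is one of $c^-,c^+$. Otherwise, $c,c^+,c',c^-$ lie on four distinct terminals in this cyclic order. They are pairwise compatible by Lemma 5(b), and $c^-,c^+$ are active, so Lemma 3(b) applies.

By compatibility, the literal that $c^-$ or $c^+$ reaches at $x$ is $t$. As $x$ is free, $t$ belongs to one of their rows. This contradicts $t\in D$.

Each terminal takes part in $O(\log n)$ blocks, so the sets $D$ have total size $O(k^2\log n)$. Each pair $(s,c)$ is enqueued at most once, so there are $O(k^2\log n)$ such sets. By Lemmas 4 and 5(b), listing them takes $O(k^2\log^2 n)$ time. This also covers the accompanying search tree operations.

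It remains to count the other work. The sets $\Delta$ have total size $O(k^2)$. Each literal is marked at most once, which costs $O(k)$. There are $O(k^2)$ row changes, each costing $O(\log^2 n)$. They are found from $\Delta$, with one scan of the literals whenever a terminal ceases to be free. There are $O(k\log n)$ activations, each costing $O(k\log n)$. Initialization takes $O(1+k^2\log n)$ time. New pairs of $T_Q$ are reported as they enter $\rho$, at total cost $O(k^2)$. ∎

### 4.5 The Main Result

**Theorem 4.3** *Let $G$ be a planar graph with $n$ vertices, given in advance. Starting from the empty formula, any sequence of Test and Insert operations on local constraints can be performed online and deterministically in $O(n\log^3 n)$ total time, plus $O(1)$ time per operation.*

*Proof* We may assume that $n\ge2$, and add edges to make $G$ connected. Apply Lemma 2. Before the first operation, we insert the two clauses expressing equality on each wire. Constraints on $G$ can then be placed on the corresponding edges of $G'$.

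We maintain $T_P$ and $T_{\overline P}$ for every node $P$ of the tree. For a leaf, $T_P$ is computed by exhaustive search in constant time. The complement of the root has an empty table. If $P$ has children $P_1,P_2$, we use three merges, for the splits

$$P=P_1\cup P_2,\qquad \overline{P_1}=\overline P\cup P_2,\qquad \overline{P_2}=\overline P\cup P_1.$$

These dependencies are acyclic, and each table is used by at most two merges.

To insert a constraint, we insert its clauses one at a time, ignoring duplicates. For each clause, we update its leaf and pass every nonempty change of a table to the merges that use that table. The clause lies in at most one part of any merge. Each merge is therefore called at most once per clause, in the situation assumed in Section 4.3.

In all three merges at $P$, we have $k\le|\partial P_1|+|\partial P_2|$. By Theorem 4.2 and Lemma 2, the total time is

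$$O\Bigl(\sum_P(1+|\partial P|^2)\log^2 n\Bigr)=O(n\log^3 n).$$

To test a constraint $C$, let $P$ be the leaf containing its edge. The formulas $F_P$ and $F_{\overline P}$ share only terminals. By Lemma 1, $F\wedge C$ is satisfiable if and only if some labeling of $P$ satisfies $C$, $F_P$ and the implications in $T_{\overline P}$. This can be checked in constant time. ∎

## 5 Case Study 1: Labeling Planar Graphs

We now return to the problem of Section 2.

**Corollary 5.1** *Consider arbitrary unary and pairwise terms on binary labels, on a planar graph with $n$ vertices.*

*(a) The Malmberg–Ciesielski algorithm can be executed deterministically in $O(n\log^3 n)$ time, accepting exactly the same constraints.*

*(b) Within the same time, one can compute a labeling that is max-ordering optimal and Pareto optimal. If the terms have unique values, this labeling is Lex-MO optimal.*

*Proof* A planar graph has $O(n)$ edges, so both versions of the greedy loop have $O(n)$ local constraints. Sort them and apply Theorem 4.3. A solution of the final formula is found in linear time [10]. Part (b) follows from the guarantees for Algorithm 1 recalled in Section 2.2. ∎

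Part (b) also carries out the Pareto optimal modification of the Malmberg–Ciesielski algorithm that is suggested in [1, Section 6.2], at no additional asymptotic cost.

The reachability problem of [7] is a special case of Theorem 4.3, although our bound is slightly larger. For each directed edge $uw$, add a vertex $z$ adjacent to $u$ and $w$, with the implications $z\to w$ and $z\to\neg u$. Switching on $uw$ inserts $u\to w$. Then Test$(z)$ fails exactly when $w$ reaches $u$.

## 6 Case Study 2: Other Pixel Neighborhoods

A *neighborhood* is a fixed finite set $S\subset\mathbb Z^d\setminus\{0\}$ with $S=-S$. We assume that $S$ is not contained in a line. On a finite set of pixels $V\subset\mathbb Z^d$, two pixels are adjacent when their difference belongs to $S$.

Call $S$ *planar* if $S\subseteq\{\pm u,\pm v,\pm(u+v)\}$ for some linearly independent $u,v\in S$. Its pixel graphs are subgraphs of disjoint copies of the triangular lattice, so Corollary 5.1 applies. This covers the 4-neighborhood and the hexagonal 6-neighborhood. It does not cover the 8-neighborhood or any three-dimensional neighborhood.

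### 6.1 A Barrier for Non-planar Neighborhoods

In the *high-dimensional orthogonal vectors* problem, we are given subsets $I_1,\dots,I_r$ and $J_1,\dots,J_r$ of $\{1,\dots,r\}$, and must decide whether some $I_i$ and $J_j$ are disjoint. One product of $r\times r$ matrices solves it. Whether it can be solved faster is a question going back to Aingworth et al. [14]. The hypothesis that it needs $r^{\omega-o(1)}$ time, where $\omega$ is the exponent of matrix multiplication, is used in [15, 16].

**Theorem 6.1** *Let $S$ be a neighborhood that is not planar and not contained in a line. High-dimensional orthogonal vectors reduces in $O(r^2)$ time to finding a Lex-MO optimal binary labeling, with distinct costs, on a set of $O(r^2)$ pixels. For $d=2$, this set can be a square.*

*Proof* We first find linearly independent $u,v\in S$ and a vector $w\in S$ that is not a combination of them with coefficients in $\{-1,0,1\}$. Start with any independent $u,v\in S$. If there is no such $w$, then $S$ contains both $u+v$ and $u-v$, since it is not planar. We then use the pair $u,u+v$ and the vector $u-v=2u-(u+v)$.

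Write $(\xi,\eta)$ for the pixel $\xi u+\eta v$. We define a *bridge*, which is a path from $(0,0)$ to some $(\lambda,0)$ with $\lambda\ge2$.

- If $w\notin\mathbb Zu+\mathbb Zv$, the bridge is $0,\ w,\ w+u,\ w+2u,\ 2u$. Put $\lambda=2$ and $\mu=0$.
- Otherwise, after exchanging or negating $u$ and $v$, we have $w=(\lambda,\mu)$ with $\lambda\ge2$ and $\mu\ge0$. The bridge is $(0,0),(\lambda,\mu),(\lambda,\mu-1),\dots,(\lambda,0)$.

Let $g=\lambda+\mu+2$, and let $1\le i,j\le3r$. Define $V_j=\{(gj+1,\eta):0\le\eta\le3rg\}$. Let $H_i$ be the path that, for successive $j$, follows the bridge translated by $(gj,gi)$ and then runs straight to $(gj+g,gi)$. Let $p_{ij}=(gj,gi-1)$.

The paths $H_i$, $V_j$ and the pixels $p_{ij}$ are pairwise disjoint, and $p_{ij}$ is adjacent to both $H_i$ and $V_j$. Thus the $3r$ sets $X_i=H_i\cup V_i\cup\{p_{ii}\}$ are connected and disjoint, and any two have a private common neighbor outside all these sets. We have used $O(r^2)$ pixels.

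Consider the formula with the following implications, for $1\le i,j,l\le r$:

$$x_i\to y_l\ \ (l\in I_i),\qquad y_l\to z_j\ \ (l\in J_j),\qquad q_{ij}\to x_i,\qquad q_{ij}\to\neg z_j.$$

Setting all variables false satisfies it. If $I_i$ meets $J_j$, then $q_{ij}$ must be false. If they are disjoint, we get a solution by making exactly the following variables true: $q_{ij}$, $x_i$, the $y_l$ with $l\in I_i$, and the $z_{j'}$ with $j'\ne j$.

Represent the $3r$ variables $x_i,y_l,z_j$ by the sets $X_1,\dots,X_{3r}$, with equality constraints inside each set. Represent $q_{ij}$ by a private neighbor of the sets for $x_i$ and $z_j$. For each remaining implication, make a private neighbor of the two sets equal to the first set, and put the implication on its edge to the second. For $d=2$, we may pad with unconstrained pixels to obtain a square of side $O(r)$.

Assign distinct integer costs from three ranges. Pairwise configurations that violate a constraint get high costs. The unary configurations $q_{ij}=0$ get middle costs. All other configurations get low costs.

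A Lex-MO optimal labeling attains no high cost. Among labelings with no high cost, one that attains only a proper subset of the middle costs precedes one that attains them all. Hence the optimum has some $q_{ij}=1$ exactly when a disjoint pair exists. ∎

A quasi-linear algorithm for such a neighborhood would therefore solve high-dimensional orthogonal vectors in $r^2\log^{O(1)}r$ time. Under the hypothesis above, labeling needs $n^{\omega/2-o(1)}$ time, which excludes quasi-linear time if $\omega>2$.

### 6.2 A Subquadratic Bound for Every Neighborhood

A standard separator argument still improves on quadratic time.

**Theorem 6.2** *For any fixed neighborhood in dimension $d\ge2$, the Malmberg–Ciesielski algorithm on $\{1,\dots,m\}^d$ can be executed in $O(n^{2-1/d})$ time, where $n=m^d$. For distinct costs, this gives a Lex-MO optimal labeling.*

*Proof* A clause $p\vee q$ is rejected exactly when $\neg p$ and $\neg q$ are both forced. It is therefore enough to maintain the forced literals.

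Remove $d$ central slabs of constant thickness, one per axis, to separate the domain into at most $2^d$ mutually non-adjacent boxes. Recurse on these boxes. For every box and every literal $z$ on its slabs, maintain the literals reachable from $z$ within the box. Resuming a graph search after each insertion takes total time linear in the size of the box. Summing over all depths $j$ gives

$$O\Bigl(\sum_j 2^{dj}(m/2^j)^{2d-1}\Bigr)=O(n^{2-1/d}).$$

Declare $a$ forced as soon as both $z$ and $\neg z$ reach it, for some box and some slab literal $z$. This is sound. Conversely, if $a$ is forced, there is a path from $\neg a$ to $a$. This path visits a slab literal $z$ of the smallest box that contains it. Within that box, $z\leadsto a$ and, by contraposition, $\neg z\leadsto a$. ∎

## 7 Conclusions

We have shown that incremental 2-SAT on a fixed planar graph takes quasi-linear total time. Binary Lex-MO labeling with unique values can thus be solved on 4-connected images within a polylogarithmic factor of the time needed to read the input, without submodularity. Among pixel neighborhoods of dimension at least two, extending this to any non-planar one would give a nearly quadratic algorithm for high-dimensional orthogonal vectors.

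When different terms share values, we guarantee max-ordering and Pareto optimality, but not Lex-MO optimality. Our bounds are asymptotic, and the data structure has not been implemented. It remains to be seen at what image sizes it becomes competitive, and whether Lemma 3 has a useful analogue for meshes of higher genus.

## References

1. Article on a general greedy pattern for lexicographic max-ordering optimization. J. Math. Imaging Vis. 68, article 49 (2026)
2. Cousty, J., Bertrand, G., Najman, L., Couprie, M.: Watershed cuts: minimum spanning forests and the drop of water principle. IEEE Trans. Pattern Anal. Mach. Intell. 31 (2009)
3. Wolf, S., Bailoni, A., Pape, C., Rahaman, N., Kreshuk, A., Köthe, U., Hamprecht, F.A.: The mutex watershed and its objective: efficient, parameter-free graph partitioning. arXiv:1904.12654
4. Malmberg, F., Ciesielski, K.C.: Two polynomial time graph labeling algorithms optimizing max-norm-based objective functions. J. Math. Imaging Vis. 62 (2020)
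5. Malmberg, F., Falcão, A.X.: reference [8] of [1], as described in Section 6.1 of that article
6. Ehrgott, M.: Multicriteria Optimization, 2nd edn. Springer (2005)
7. Italiano, G.F., Karczmarz, A., Łącki, J., Sankowski, P.: Decremental single-source reachability in planar digraphs. STOC (2017). arXiv:1705.11163
8. Subramanian, S.: A fully dynamic data structure for reachability in planar digraphs. ESA (1993)
9. Even, S., Itai, A., Shamir, A.: On the complexity of timetable and multicommodity flow problems. SIAM J. Comput. 5 (1976)
10. Aspvall, B., Plass, M.F., Tarjan, R.E.: A linear-time algorithm for testing the truth of certain quantified Boolean formulas. Inf. Process. Lett. 8 (1979)
11. Miller, G.L.: Finding small simple cycle separators for 2-connected planar graphs. J. Comput. Syst. Sci. 32 (1986)
12. Klein, P.N., Mozes, S., Sommer, C.: Structured recursive separator decompositions for planar graphs in linear time. STOC (2013)
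13. Karp, R.M., Miller, R.E., Rosenberg, A.L.: Rapid identification of repeated patterns in strings, trees and arrays. STOC (1972)
14. Aingworth, D., Chekuri, C., Indyk, P., Motwani, R.: Fast estimation of diameter and shortest paths (without matrix multiplication). SIAM J. Comput. 28 (1999)
15. Dalirrooyfard, M., Kaufmann, J.: Approximation algorithms for min-distance problems in DAGs. ICALP (2021)
16. Nogler, J., Totschnig, A., Vassilevska Williams, V.: Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133
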